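# A Greedy Algorithm for Minimum Cost Multicommodity Flows on a Ring

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shepherd and Zhang gave a polynomial augmentation algorithm for minimum cost multicommodity flow in a ring with *normal* path costs, a class that includes the costs induced by nonnegative edge lengths. We show that for these costs it is optimal to route the demands greedily. For a ring with $n$ nodes, $k$ demands, and integer capacities and demand values, we compute the greedy solution, which is half-integral, in $O(n+k\log k)$ time. In the same time we find a cheapest *integral* routing within the given capacities, if one exists. The earlier algorithm guarantees an integral routing only after each capacity is raised by one. For arbitrary costs we obtain a slower, strongly polynomial combinatorial algorithm for the fractional problem. We also show that three extra units per link then admit an integral routing of no greater cost. For Eulerian instances two units are enough, and one is not.

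**Keywords:** *Multicommodity flow, ring networks, greedy algorithm, integral routing, near-linear time.*

## 1 Introduction

An instance of the *ring multicommodity flow* problem consists of an undirected cycle $G=(V,E)$ on $n$ nodes, capacities $u:E\to\mathbb Z_+$, and a list $F$ of $k$ *demands*. A demand $f$ has two distinct end nodes and a positive integer value $h(f)$. Several demands may have the same ends.

Each demand owns the two paths of $G$ between its ends, and $\mathcal P$ is the set of these $2k$ labelled paths. For $P\in\mathcal P$, we write $\bar P$ for the other path of the same demand and $h(P)$ for that demand's value. A *flow* is a vector $x:\mathcal P\to\mathbb R_+$ with

$$x(P)+x(\bar P)=h(P)\qquad\text{for all }P\in\mathcal P. \tag{1}$$

It is *feasible* if its *loads* obey

$$l_x(\alpha):=\sum_{P\ni\alpha}x(P)\le u(\alpha)\qquad\text{for all }\alpha\in E. \tag{2}$$

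An integer-valued flow is a *routing*. Given path costs $w$, we study

$$\min\Big\{\sum_{P\in\mathcal P}w(P)x(P): x\text{ is a feasible flow}\Big\} \tag{3}$$

and its restriction to routings.

Most work on rings concerns feasibility or the smallest possible maximum load [5, 10, 12, 16]. For the latter problem with splittable demands, Wang [17] reached linear time, apart from sorting. Costs were treated by Shepherd and Zhang [13]. For *normal* costs, defined in Section 2.2, they solve (3) by repeatedly rerouting a pair of demands. Their optimum is half-integral, and it yields a routing of no greater cost if every capacity is raised by one. Their polynomial bound allows a number of augmentations at least quadratic in $k$, each preceded by a search for the best pair. We know of no later improvement of their algorithm.

Recent work on ring costs concerns unsplittable routing. For nonnegative edge costs, Swamy, Traub, Vargas Koch and Zenklusen [14] preserve cost with an overload of $13/5$ times the largest demand; see also [15]. That is a different problem, and we do not address it.

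Our main result, Theorem 8, strengthens the theorem of [13] in three ways, still for normal costs:

- Problem (3) is solved in $O(n+k\log k)$ time, with no starting flow required.
- The integral problem is solved exactly in the same time, with no extra capacity.
- A routing as cheap as the fractional optimum needs the extra unit on at most half of the edges.

Section 3 drops normality. We reduce (3) to a single commodity flow with one budget constraint, so that known combinatorial algorithms apply (Theorem 13). Both half-integrality and rounding with one extra unit then fail. Theorem 14 shows that three units suffice, and that two is the exact answer for Eulerian instances.

Several ingredients are borrowed. Normality, the quality of a path and the rerouting of pairs come from [13]. The optimality test there depends only on the signs of sums of two qualities, which is what suggests a greedy algorithm. Routing one demand at a time as far as the cuts permit is used for feasibility in [12], and parity arguments for integral feasibility appear in [5, 11, 12]. Our recursion is modelled on greedy and decomposition methods for polymatroids [4, 7].

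Two questions about arbitrary costs are left open. Can a cheapest feasible routing be found in polynomial time? Do two extra units suffice without the Eulerian assumption?

## 2 Ring Networks with Normal Costs

### 2.1 Feasibility

The nodes are $0,\dots,n-1$ in clockwise order, and $\alpha_i$ joins $i$ to $i+1$ modulo $n$. Inclusion between paths refers to their edge sets. An edge is *tight* under a flow if its load equals its capacity.

For edges $\alpha,\beta$, possibly equal, a demand *crosses* $\{\alpha,\beta\}$ if one of its paths contains $\alpha$ and the other contains $\beta$. Let $L(\alpha,\beta)$ be the total value of these demands. Define the *slack*

$$s(\alpha,\beta)=\tfrac12\big(u(\alpha)+u(\beta)-L(\alpha,\beta)\big),$$

so that $s(\alpha,\alpha)=u(\alpha)$. For a vector $y$ on $\mathcal P$, let $y(\alpha,\beta)$ be the sum of $y(P)$ over the paths containing both edges. Counting demand by demand, every flow $x$ satisfies

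$$l_x(\alpha)+l_x(\beta)=L(\alpha,\beta)+2x(\alpha,\beta). \tag{4}$$

Thus a feasible flow has $x(\alpha,\beta)\le s(\alpha,\beta)$, with equality when both edges are tight. The ring case of the Okamura–Seymour theorem [11] says that a feasible flow exists if and only if all slacks are nonnegative.

**Fact 1** *Let $y\ge0$ satisfy $y(P)+y(\bar P)\le h(P)$ for all $P$. There is a feasible flow $x\ge y$ if and only if $y(\alpha,\beta)\le s(\alpha,\beta)$ for all $\alpha,\beta$.*

**Proof:** Subtract $y$ from the demands and its loads from the capacities. By (4), applied to the part removed, the new slacks are $s(\alpha,\beta)-y(\alpha,\beta)$. □

An instance is *Eulerian* if all demand values and all slacks are integers. Doubling $u$ and $h$ makes any integer instance Eulerian.

**Fact 2** *Let $l_0$ be the load vector of some routing, feasible or not.*

1. *An integer instance is Eulerian if and only if $u-l_0$ has the same parity on all edges.*
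2. *For every routing $x$, the vector $l_x-l_0$ has the same parity on all edges.*

**Proof:** By (4), $L(\alpha,\beta)\equiv l_0(\alpha)+l_0(\beta)\equiv l_x(\alpha)+l_x(\beta)\pmod 2$. □

To *fix* some demands at given flow values is to delete them and subtract their loads from the capacities. By (4), fixing demands at integer values keeps an instance Eulerian.

### 2.2 A Greedy Minimum Cost Flow Algorithm

#### The Cost Function

The *quality* of a path is $q(P)=w(\bar P)-w(P)$, the saving from moving one unit onto $P$. The costs are *normal* if

$$q(P)+q(Q)\ge0\qquad\text{whenever }P,Q\in\mathcal P\text{ are node-disjoint}.$$

This is the condition of [13], imposed only on pairs of demands with four distinct ends.

An instance is *standard* if each node is an end of exactly one demand. We allow a ring of two nodes and two edges.

**Lemma 3** *In $O(n+k\log k)$ time an instance can be replaced by a standard one with the same feasible flows and costs. Normality and the Eulerian property are preserved.*

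**Proof:** *Suppress* each node that is not an end of a demand, by merging its two edges into one with the smaller capacity. The two edges always carry equal loads, so feasibility and the condition of Fact 2.1 are preserved.

Replace each node $v$ at which $d\ge2$ demands end by a path on $d$ nodes, one for each demand. Place these demands clockwise in order of increasing clockwise distance from $v$ to their other end, breaking ties by position in $F$. Give each new edge capacity $\sum_fh(f)$ or $\sum_fh(f)+1$. If the instance is Eulerian, choose the value that maintains the condition of Fact 2.1.

Any two demands that shared an end now have alternating ends around the ring, so they own no node-disjoint pair of paths. For any other two demands, the cyclic order of the four ends is unchanged. Hence normality is preserved. □

In a standard instance, $P\subsetneq Q$ implies that $P$ and $\bar Q$ are node-disjoint. Since $q(\bar Q)=-q(Q)$, normality gives

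$$P\subsetneq Q\quad\Longrightarrow\quad q(P)\ge q(Q). \tag{5}$$

For the rest of Section 2.2 the instance is standard and has a feasible flow.

#### Algorithm Description

**Greedy Orders:** A set $A\subseteq\mathcal P$ is an *ideal* if it has at most one path of each demand, and $P\subseteq Q\in A$ implies $P\in A$ for all $P\in\mathcal P$. A *greedy order* is a list $P_1,\dots,P_k$, with one path of each demand, in which every initial segment $A_t=\{P_1,\dots,P_t\}$ is an ideal. It is *sorted* if $q(P_1)\ge\dots\ge q(P_k)\ge0$.

**Lemma 4** *For normal costs, a sorted greedy order can be found in $O(k\log k)$ time.*

**Proof:** For each demand select the path of positive quality. If both qualities are zero, select a path with at most half the edges of the ring. Sort by decreasing quality, and then by increasing number of edges.

Let $P\subsetneq P_j$. By (5), $q(P)\ge q(P_j)\ge0$. If $q(P)>0$, then $P$ is selected. If $q(P)=0$, then $q(P_j)=0$, so $P$ has fewer than half the edges and is again selected. In both cases it precedes $P_j$. □

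**Greedy Values:** The *greedy values* of a list $P_1,\dots,P_t$ of paths from distinct demands form the lexicographically largest vector $(x(P_1),\dots,x(P_t))$ over feasible flows $x$. For a full greedy order they determine the *greedy flow* $x^*$.

Let $y$ hold the greedy values of $P_1,\dots,P_{j-1}$ and be zero elsewhere. Every feasible $x\ge y$ agrees with $y$ on these paths. So by Fact 1 the greedy value of $P_j$ is

$$\min\Big\{h(P_j),\ \min_{\alpha,\beta\in P_j}\big(s(\alpha,\beta)-y(\alpha,\beta)\big)\Big\}. \tag{6}$$

In particular, greedy values are integers in an Eulerian instance. The algorithm is to find a sorted greedy order and apply (6) for $j=1,\dots,k$.

#### Proof of Correctness

**Theorem 5** *The greedy flow of a sorted greedy order is optimal for (3). It is integral if the instance is Eulerian.*

**Proof:** Integrality was just noted. Optimality rests on an exchange property that holds for every greedy order.

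**Lemma 6** *Let $x\ne x^*$ be feasible, and let $j$ be the first index with $x(P_j)\ne x^*(P_j)$. For some $\epsilon>0$, one of the following turns $x$ into another feasible flow:*

1. *moving $\epsilon$ from $\bar P_j$ to $P_j$;*
2. *doing this and also moving $\epsilon$ from $Q$ to $\bar Q$, where $Q\in\{P_i,\bar P_i\}$ for some $i>j$.*

**Proof:** We have $x(P_j)<x^*(P_j)$, and so $x(\bar P_j)>0$. If $P_j$ has no tight edge under $x$, the first move works.

Otherwise let $\alpha,\beta$ be the first and last tight edges along $P_j$. Then

$$x(\alpha,\beta)=s(\alpha,\beta)\ge x^*(\alpha,\beta).$$

The path $P_j$ contributes less to the left side than to the right. Hence some path $Q$ containing $\alpha$ and $\beta$ has $x(Q)>x^*(Q)\ge0$. This path is neither $P_j$ nor $\bar P_j$, and the two flows agree on earlier demands. So $Q$ belongs to a later demand.

Suppose $\bar Q$ contained an edge of $P_j$ between $\alpha$ and $\beta$. As $\bar Q$ avoids both edges, it would lie inside $P_j$. It would then belong to the ideal $A_j$, which is impossible for a later demand. Thus $Q$ contains every tight edge of $P_j$. The second move raises loads only on $P_j\setminus Q$, so it is feasible for small $\epsilon$. □

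Now let $x$ be the lexicographically largest optimal flow. If $x\neq x^*$, Lemma 6 gives a lexicographically larger feasible flow. The cost changes by $-\epsilon q(P_j)$ or by $\epsilon(q(Q)-q(P_j))$. Neither is positive, because the order is sorted. This contradicts the choice of $x$.

**End Proof of Theorem 5.**

The same exchange lets us split the problem in two. Write $x(A)=\sum_{P\in A}x(P)$.

**Lemma 7** *Consider any greedy order and any $t\le k$.*

1. *The greedy flow $x^*$ maximizes $x(A_t)$ over feasible flows.*
2. *If $x$ is any such maximizer, then the flow equal to $x^*$ on the first $t$ demands and to $x$ on the others is feasible.*

**Proof:** Give cost $1$ to $\bar P_1,\dots,\bar P_t$ and cost $0$ to all other paths. The order is sorted for these costs, so the first statement follows from Theorem 5.

For the second, let $x'$ be lexicographically largest among the maximizers that agree with $x$ on the last $k-t$ demands. Suppose it first differs from $x^*$ at an index $j\le t$, and apply Lemma 6. The move would increase $x'(A_t)$ unless it is of the second kind with $Q\in A_t$, so it must be of that kind. It therefore preserves $x'(A_t)$, leaves the last $k-t$ demands alone, and increases $x'$ lexicographically. This is a contradiction. □

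### 2.3 A Version with Near-Linear Running Time

We use a random access machine. On capacities, demand values and costs we need only addition, subtraction, comparison and, for integers, halving and parity. Each counts as one step.

**Theorem 8** *Let $u$ and $h$ be integral and let $w$ be normal. Each of the following can be done deterministically in $O(n+k\log k)$ time.*

1. *Find a half-integral optimal solution of (3), integral if the instance is Eulerian, or report that there is no feasible flow.*
2. *Find a feasible routing of minimum cost, or report that there is none.*
3. *If (3) is feasible, find a routing that costs at most its optimum and overloads at most $\lfloor n/2\rfloor$ edges, each by one unit.*

**Proof:** We compute the greedy flow of a feasible Eulerian instance with three routines. SWEEP evaluates (6) in linear time for paths listed in their order around the ring. MAXIMIZE uses three sweeps to maximize the flow on an ideal. ROUTE combines this with Lemma 7 to handle any greedy order.

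**SWEEP:**

Here each node is an end of at most one demand. Choose an edge $\gamma$, and number the other edges $1,\dots,m$ clockwise from it. Each demand has one path avoiding $\gamma$, which we view as an *interval* $[a,b]$ of edges. No two intervals have the same right end. The input includes an ideal $S$ consisting of intervals.

For $b>1$, let $J$ be the interval with an end at the node between edges $b-1$ and $b$. Using the current vector $y$, put

$$\Delta_b=\tfrac12\big(u(b)-u(b-1)-h(J)\big)+y(J).$$

If there is no such $J$, omit the terms involving it.

The routine keeps nonnegative *piles* $p_1,\dots,p_m$, their sum $\Theta$, a pointer $\lambda$, and a stack of pairs (position, amount). The operation $\mathit{Take}(a,r)$ draws from $p_a,p_{a-1},\dots,p_1$, in that order, until $r$ has been drawn or these piles are empty. It returns the amount drawn.

```
SWEEP(γ, S)
y := 0;  all piles := 0;  λ := 1;  stack := [(1, ∞)]
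For (b = 1, ..., m)
    [Advance]
    If b > 1 {
        Δ := Δ_b
        If Δ > 0, push (b, Δ)
        While (Δ < 0)
            (j, g) := top entry;  ε := min(g, −Δ)
            Lower its amount by ε, and pop it if nothing is left
            Δ := Δ + ε;  Take(max(j, λ), ε)
        EndWhile
    }
    [Append]
    If Θ > u(b), Take(b−1, Θ − u(b));  else p_b := u(b) − Θ
    [Assign]
    If there is an interval I = [a, b] {
        If I ∈ S and a ≥ λ,  y(I) := Take(a, h(I))
        If y(I) < h(I),  λ := max(λ, a)
    }
EndFor
Output(y)
```

**Lemma 9** *SWEEP runs in $O(m)$ time. If the instance is feasible, it returns the greedy values of $S$ listed by increasing right end.*

**Proof:** Write $\sigma(\alpha,\beta)=s(\alpha,\beta)-y(\alpha,\beta)$. In iteration $b$, define

$$M(\alpha)=\min_{\alpha\le\beta\le b}\sigma(\alpha,\beta),\qquad \mu(a)=\min_{a\le\alpha\le b}M(\alpha).$$

We show by induction that after iteration $b$ the members of $S$ ending at or before $b$ have their greedy values, and that for $\lambda\le a\le b$:

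(i) $p_1+\dots+p_a=\mu(a)$;

(ii) the stack entries with position greater than $a$ have total amount $\sigma(a,b)-M(a)$.

As long as the assigned values are greedy, Fact 1 gives $\sigma\ge0$.

We use one observation twice. Suppose (i) holds, $a\ge\lambda$, and $M(\alpha)$ is lowered by $\epsilon\le\mu(a)$ for all $\alpha\ge a$. Then $\mu(a')$ falls by $\epsilon$ for $a'\ge a$, and becomes $\min\{\mu(a'),\mu(a)-\epsilon\}$ for $a'<a$. This is exactly the effect of $\mathit{Take}(a,\epsilon)$ on the prefix sums of the piles, so that operation restores (i).

*[Advance].* We first check that

$$\sigma(\alpha,b)=\sigma(\alpha,b-1)+\Delta_b\qquad(\lambda\le\alpha<b). \tag{7}$$

Only the demand of $J$ can affect the two values differently, so (7) is clear if there is no $J$. Otherwise there are three cases.

- If $J$ starts at $b$, then $L$ rises by $h(J)$, and $y(J)=0$.
- If $J=[a,b-1]$ with $a\le\alpha$, then $L$ rises by $h(J)$ and the $y$-term falls by $y(J)$.
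- If $J=[a,b-1]$ with $a>\alpha$, then $L$ falls by $h(J)$ and the $y$-term is unchanged. Here $a>\lambda$, so the rule for $\lambda$ implies $y(J)=h(J)$.

In each case the change is $\Delta_b$.

Let $d(\alpha)=\sigma(\alpha,b-1)-M(\alpha)$, with the old $M$. By (7), admitting $\beta=b$ lowers $M(\alpha)$ by $\max\{0,-\Delta_b-d(\alpha)\}$. The quantity in (ii) becomes $\max\{0,d(\alpha)+\Delta_b\}$. If $\Delta_b\ge0$, then $M$ is unchanged and the push, if any, restores (ii).

If $\Delta_b<0$, the loop removes a total of $-\Delta_b$ from the top of the stack. Positions increase towards the top, so $\min\{d(\alpha),-\Delta_b\}$ of it comes from positions greater than $\alpha$. This restores (ii). The rest comes from positions at most $\alpha$, and equals the required decrease of $M(\alpha)$. Thus each amount $\epsilon$ removed at position $j$ accounts for lowering $M(\alpha)$ by $\epsilon$ for all $\alpha\ge\max\{j,\lambda\}$. The final values of $M$ are nonnegative, and hence so are the intermediate ones. The observation now shows that the calls to $\mathit{Take}$ maintain (i), with $\alpha$ still restricted to $\alpha<b$.

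*[Append].* No interval containing $b$ has received flow yet, so $M(b)=u(b)$. Admitting $\alpha=b$ replaces each $\mu(a)$ by $\min\{\mu(a),u(b)\}$ and sets $\mu(b)=u(b)$. The step does the same to the prefix sums. For $a=b$, both sides of (ii) are zero.

*[Assign].* Let $I=[a,b]\in S$. By (6), its greedy value is $\min\{h(I),\mu(a)\}$. If $a\ge\lambda$, this is what $\mathit{Take}$ returns. The assignment lowers $\sigma(\alpha,\beta)$ by $y(I)$ for $a\le\alpha\le\beta\le b$, and changes nothing for $\alpha<a$. So (ii) persists, and (i) follows from the observation.

If $a<\lambda$, some earlier interval $I'=[\lambda,b']$ has $y(I')<h(I')$. Since $I'\subseteq I$ and $S$ is an ideal, $I'\in S$. By (6), $\sigma$ vanishes on a pair of edges in $I'$. Hence the greedy value of $I$ is zero, as assigned. Raising $\lambda$ only narrows the range of (i) and (ii), so the induction is complete.

For the running time, every pass of the while loop except the last in each iteration pops an entry. So there are $O(m)$ calls to $\mathit{Take}$. A call empties all but at most one of the nonempty piles it visits, and each pile is filled only once.

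It remains to locate the nearest nonempty pile at or before a given position. Merge position $j$ with $j-1$ when its pile is created empty or becomes empty, using position $0$ as a sentinel. Gabow and Tarjan [6] perform $O(m)$ union and find operations in $O(m)$ time when the unions follow a tree known in advance. Here the tree is a path. This time bound does not use feasibility. □

**MAXIMIZE:**

The input is a feasible standard instance and an ideal $A$. After each sweep we fix the demands of the swept paths, sending $y(P)$ on $P$ and the remainder on $\bar P$.

```
MAXIMIZE(A)
γ := any edge
S1 := the paths of A avoiding γ;  SWEEP(γ, S1) and fix
S2 := A − S1
γ' := an edge on no path of S2;  SWEEP(γ', S2) and fix
S3 := all remaining paths avoiding γ;  SWEEP(γ, S3) and fix
Output(the resulting flow)
```

**Lemma 10** *MAXIMIZE finds a feasible flow maximizing $x(A)$ in $O(k)$ time. The flow is integral if the instance is Eulerian.*

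**Proof:** If $S_2$ is empty, any edge serves as $\gamma'$. Otherwise all its paths contain $\gamma$. Let $Q$ be the one extending furthest clockwise from $\gamma$, and let $\gamma'$ be the next edge after $Q$. A path of $S_2$ containing $\gamma'$ would have to reach it counterclockwise from $\gamma$, and so would contain $\bar Q$. This would put both $Q$ and $\bar Q$ in $A$. Hence $\gamma'$ is as required.

List $S_1,S_2,S_3$ in turn, each in the order of its sweep. We claim that this is a greedy order. Let $P\subsetneq Q$ with $Q$ listed. If $Q\in S_1$, then $P\in S_1$. If $Q\in S_2$, then $P\in S_1\cup S_2$. If $Q\in S_3$, then $\bar P\notin A$, since otherwise $\bar Q\subseteq\bar P$ would be in $A$; thus $P\in A\cup S_3$. Within a single sweep, $P$ has the smaller right end. So $P$ precedes $Q$ in all cases.

It follows that each $S_i$ is an ideal of the instance in which it is swept. By Lemma 9 the output is the greedy flow of this order. Since $A$ is an initial segment, Lemma 7.1 applies. The loads needed for fixing are computed by prefix sums in $O(k)$ time. □

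**ROUTE:**

The input is a feasible standard Eulerian instance with a greedy order. Both recursive instances below are formed from this input, and nodes left without a demand are suppressed.

```
ROUTE(P_1, ..., P_k)
If k = 1, Output(the flow given by (6))
t := ⌊k/2⌋
x := MAXIMIZE({P_1, ..., P_t})
x1 := ROUTE(P_1, ..., P_t), with the other demands fixed at x
x2 := ROUTE(P_{t+1}, ..., P_k), with the other demands fixed at x1
Output(x1 together with x2)
```

**Lemma 11** *ROUTE returns the greedy flow $x^*$ in $O(k\log k)$ time.*

**Proof:** Suppressing nodes preserves inclusions among the remaining paths, so both sublists are greedy orders. The first recursive instance is feasible and Eulerian by Lemma 10. By Lemma 7.2, the restriction of $x^*$ is feasible for it. No feasible flow of that instance is lexicographically larger, since each extends by $x$ to a feasible flow of the input. By induction, the first call therefore returns the restriction of $x^*$.

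The second instance is then also feasible and Eulerian, and its greedy flow is the rest of $x^*$. The time satisfies $T(k)=T(\lfloor k/2\rfloor)+T(\lceil k/2\rceil)+O(k)$. □

We can now solve any Eulerian instance with normal costs. Reject it if a capacity is negative, and otherwise make it standard. Run one sweep with $S$ equal to all intervals, and send each remainder on the complementary path. By Lemma 9, the resulting flow is feasible exactly when the instance is. If it is, apply Lemma 4 and ROUTE. By Theorem 5 we obtain an integral optimum of (3) in $O(n+k\log k)$ time.

For part 1, if the instance is not Eulerian, double $u$ and $h$, solve, and halve the solution.

For part 2, let $l_0$ be the load vector of any routing. For $e\in\{0,1\}$, let $u^e(\alpha)$ be the largest integer at most $u(\alpha)$ with the parity of $l_0(\alpha)+e$. Both $u^0$ and $u^1$ give Eulerian instances, by Fact 2.1. By Fact 2.2, a routing is feasible for $u$ exactly when it is feasible for $u^0$ or for $u^1$. Solve both and return the cheaper solution, if there is one.

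For part 3, round up to these parities instead. Each edge is raised, by one, for exactly one value of $e$. Choose the value that raises at most $\lfloor n/2\rfloor$ edges. That instance has an integral optimum, which costs no more than the optimum for $u$.

**End Proof of Theorem 8.**

Unlike [13], the argument does not pass through a dual certificate, and we do not claim to produce one within this time bound.

## 3 Ring Networks with Arbitrary Costs

### 3.1 A Single Commodity Formulation

We return to the original ring and assume nothing about $w$. Taking differences of consecutive constraints, a familiar device for circular matrices (cf. [1]), leaves a network flow with one side constraint.

For a demand $f$ with ends $i<j$, let $I_f$ be the path $i,i+1,\dots,j$, and put $r_f=x(\bar I_f)$. Let $l_0$ be the load vector when $r=0$. With $R=\sum_fr_f$ and $r(\alpha)=\sum_{f:\alpha\in I_f}r_f$, the load is

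$$l(\alpha)=l_0(\alpha)+R-2r(\alpha).$$

Build a digraph $D$ on $V$ as follows.

- Each edge $\alpha_i$ gives a *ring arc* $(i,i+1)$ of capacity $u(\alpha_i)$ and cost $0$. Its flow is $\rho(\alpha_i)$.
- Each demand $f$ gives a *chord* $(j,i)$ of capacity $h(f)$ and cost $q(I_f)$. Its flow is $r_f$.
- Node $v$ has supply $\frac12\big((u-l_0)(\alpha_v)-(u-l_0)(\alpha_{v-1})\big)$. This is an integer if the instance is Eulerian.

Let $\Phi$ be the polytope of vectors $\phi=(r,\rho)$ that meet these supplies and lie between zero and the arc capacities. The cost of $\phi$ differs from that of the corresponding $x$ by a constant.

**Lemma 12** *A vector $\phi$ meets the supplies if and only if*

$$\kappa(\phi):=l(\alpha)+2\rho(\alpha)-u(\alpha) \tag{8}$$

*is independent of $\alpha$. Problem (3) is equivalent to minimizing cost over $\Phi$ subject to $\kappa\le0$, and also subject to $\kappa=0$.*

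**Proof:** The net outflow at $v$ is $(\rho(\alpha_v)-r(\alpha_v))-(\rho(\alpha_{v-1})-r(\alpha_{v-1}))$. It equals the supply exactly when (8) has the same value at $\alpha_v$ and $\alpha_{v-1}$. If $\phi\in\Phi$ and $\kappa(\phi)\le0$, then $l\le u$. Conversely, a feasible flow gives a point of $\Phi$ with $\kappa=0$ on setting $\rho=(u-l)/2$. □

**Theorem 13** *For integral $u$, $h$ and $w$, problem (3) has a strongly polynomial combinatorial algorithm. If these numbers are polynomially bounded in $n+k$, it can also be solved deterministically in $(n+k)^{1+o(1)}$ time.*

**Proof:** Double $u$ and $h$, and test feasibility as in Section 2.3. At the edge $\alpha_{n-1}$, the condition $\kappa\le0$ reads

$$R+2\rho(\alpha_{n-1})\le u(\alpha_{n-1}).$$

So we have a minimum cost flow problem on $n+k$ arcs, with integer data and one budget constraint with nonnegative coefficients. Adding a source and a sink turns the supplies into a prescribed flow value.

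Holzhauser, Krumke and Thielen solve such problems by a strongly polynomial combinatorial algorithm [8]. They also solve them with $O(\log N)$ ordinary minimum cost flow computations, where $N$ bounds the network size and the input numbers [9, Theorem 3]. For polynomially bounded integer data, each such computation takes deterministic almost-linear time [3]. □

### 3.2 Integral Routings

The next proof reroutes along only part of a cycle, an idea used for budgeted matchings in [2].

**Theorem 14** *Let $u$ and $h$ be integral, let $w$ be arbitrary, and suppose (3) is feasible. There is a routing of cost at most the optimum of (3) with loads at most $u+3$. If the instance is Eulerian, there is one with loads at most $u+2$, and this cannot be improved to $u+1$.*

**Proof:** Raising some capacities by one makes any instance Eulerian, so it suffices to treat that case. Let $\phi^*$ be an optimal vertex of $\{\phi\in\Phi:\kappa(\phi)=0\}$, and let $x$ be the corresponding optimal flow. We may assume that $x$ is not integral.

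By linear programming duality (cf. [13, Proposition 1]), there are edge weights $z\ge0$, positive only on edges tight under $x$, such that $x$ uses only cheapest paths for the costs $w(P)+\sum_{\alpha\in P}z(\alpha)$. Suppose a routing $x'$ differs from $x$ only on demands that $x$ splits between both paths. Then $x$ and $x'$ have equal modified costs, so

$$w\cdot x'=w\cdot x-\sum_\alpha z(\alpha)\big(l_{x'}(\alpha)-u(\alpha)\big).$$

It is therefore enough to find such an $x'$ with

$$l_{x'}\le u+2\ \text{ everywhere},\qquad l_{x'}\ge u\ \text{ on the edges tight under }x. \tag{9}$$

Consider the arcs on which $\phi^*$ is not integral, ignoring directions. They lie strictly between their bounds, and no node meets exactly one of them. They cannot contain two different cycles, since a nonzero combination of the two would preserve $\kappa$ and $\phi^*$ would not be a vertex. So they form a single cycle $C$, which contains a chord. Every chord of $C$ belongs to a split demand. Tight edges have $\rho=0$ by (8), so their ring arcs are not on $C$.

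Let $\chi$ be the signed incidence vector of $C$. Then $\phi^*=\phi+\theta\chi$ with $0<\theta<1$, where $\phi$ and $\phi+\chi$ are integral points of $\Phi$. Orient $C$ so that $\kappa(\phi)\le0\le\kappa(\phi+\chi)$. If $\kappa(\phi+\chi)\le2$, then the routing of $\phi+\chi$ satisfies (9), by (8).

Otherwise traverse $C$ as $v_0,v_1,\dots,v_c=v_0$, beginning with a chord. Obtain $\psi_i$ from $\phi$ by pushing one unit along the first $i$ arcs of $C$, and then returning it from $v_i$ to $v_0$ clockwise along ring arcs. The return path is empty if $v_i=v_0$. Each $\psi_i$ is integral, meets the supplies, and has $0\le r\le h$ and $\rho\ge0$. It has $\rho\le1$ on the tight edges. Also $\psi_0=\phi$ and $\psi_c=\phi+\chi$.

Evaluate (8) at $\beta=\alpha_{v_0}$, which lies on no return path. A step along a chord changes $l(\beta)$ by $\pm1$ and leaves $\rho(\beta)$ alone. A step along a ring arc changes no load, and changes $\rho(\beta)$ only if the arc is that of $\beta$. Since the first arc of $C$ is a chord, this can happen only in the last step. The arc is then traversed backwards, so $\rho(\beta)$ falls.

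Thus the integer $\kappa(\psi_i)$ rises by at most one per step. It starts at most $0$ and ends above $2$, so it equals $2$ for some $i$. For this $i$ we have $l=u+2-2\rho$, which gives (9).

For the lower bound, take $n=11$, all capacities $4$, and a unit demand between $i$ and $i+2$ for every $i$. Each two-edge path costs $1$, and each nine-edge path costs $0$. Using only short paths loads every edge by $2$, so the instance is Eulerian.

A flow sending a total of $j$ on long paths costs $11-j$ and has total load $22+7j$. Feasibility requires $j\le22/7$. This is attained by sending $2/7$ of each demand the long way, so the optimum is $55/7$. In particular, no optimal flow is half-integral.

A routing costing at most $55/7$ has $j\ge4$. Moving a demand to its long path changes the parity of every load. So if $j=4$, all loads are even and they sum to $50>44$. If $j\ge5$, they sum to at least $57>55$. Either way some edge has load at least $6$. □
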